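# Six Levels of Well-Formedness: Classifying Regular Preference Reductions and Local Classes of Claim-Augmented Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far preferences can move a claim-augmented argumentation framework (CAF) away from well-formedness before its semantical and computational advantages are lost. Earlier work answered this question for four preference reductions. We answer it for every *regular* reduction, that is, every reduction that ignores claims, preserves self-attacks, creates no conflicts, and obeys an independence and a cloning principle. We also answer it for every *local* class, that is, every superclass of the well-formed CAFs defined by forbidding patterns on two claims. Throughout, arguments with the same claim are assumed not to be in conflict. Five patterns of at most five arguments decide I-maximality and the complexity of verification under eight semantics, leaving six possible profiles. In particular, an independent reduction keeps preferred semantics I-maximal exactly if, on arguments without self-attacks, it does nothing but resolve mutual attacks. Finally, we show that well-defined ASPIC+ frameworks with a reasonable ordering retain the advantages of well-formedness for admissibility-based semantics, although they delete attacks.

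## 1 Introduction

Preferences change the outcome of conflicts. In abstract argumentation (Dung, 1995) they are usually handled by a *reduction*, which rewrites the attack relation before a semantics is applied. An attack on a stronger argument may be deleted (Amgoud and Cayrol, 2002) or reversed (Amgoud and Vesic, 2014), and two further options were proposed by Kaci et al. (2018). Deletion is also the method of ASPIC+ (Modgil and Prakken, 2013).

When the interest lies in the accepted conclusions, the appropriate model is a claim-augmented argumentation framework (Dvořák and Woltran, 2020). A CAF is *well-formed* if arguments for the same claim have the same targets. On such CAFs the stable, preferred, semi-stable and stage semantics each return incomparable claim-sets, a property called *I-maximality* (Dvořák et al., 2023b). Verifying a claim-set is also one level lower in the polynomial hierarchy than for general CAFs (Dvořák and Woltran, 2020; Dvořák et al., 2023a).

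Reductions destroy well-formedness. Bernreiter et al. (2022) asked which of its benefits survive and examined the four reductions above. Deletion (Reduction 1) loses all of them, Reductions 2 and 4 keep most of the computational ones, and Reduction 3 keeps nearly everything. These results compare four proposals. They leave open whether another method could do better, and where the benefits of well-formedness end.

**Example 1.** Let $a,a'$ have claim $\alpha$ and let $b$ have claim $\beta$. Suppose that $a$ and $b$ attack each other and that there is no further attack. Both $\{\alpha\}$ and $\{\alpha,\beta\}$ are stable claim-sets, so I-maximality fails. Bernreiter et al. obtain this CAF in two ways: by deleting an attack from $a'$ to $b$, and by making a one-way attack from $b$ to $a$ mutual.

One might hope to avoid the problem by interfering with one-way attacks only rarely, say when a long chain of preferences separates the two arguments. We will see that this does not help. The cause is that $a$ attacks $b$ while $a'$ and $b$ are not in conflict, and under a mild independence principle one occurrence of this pattern suffices.

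Our main contributions are the following.

- We identify five patterns that sort CAF classes into six *levels*. For every local class, and for every class generated by a regular reduction, the level determines I-maximality and the complexity of verification under eight semantics (Theorem 1). There are uncountably many local classes, and a regular reduction may inspect arbitrarily large parts of the preference order.
- For I-maximality and for complete semantics, the classification holds for all classes closed under a simple join operation. This singles out Reduction 3. Unless P = NP, it generates the largest such class with tractable verification of complete claim-sets. On arguments without self-attacks, it is also the only independent reduction that resolves mutual attacks in the usual way and keeps preferred semantics I-maximal.
- We show that the negative results for deletion do not carry over to well-defined ASPIC+ with a reasonable ordering. For admissibility-based semantics, its CAFs have the same advantages as those of Reduction 3 (Theorem 2).

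The longer proofs are given in Appendix A.

## 2 Preliminaries

An argumentation framework is a finite directed graph $(A,R)$. We write $a\to b$ for $(a,b)\in R$. Two arguments are *compatible* if neither attacks the other, and *in conflict* otherwise. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. The *range* of $E$ is $E\cup E^+$, and $E$ *defends* $a$ if all attackers of $a$ lie in $E^+$.

A set without internal attacks is conflict-free ($\mathit{cf}$). A conflict-free set is admissible ($\mathit{adm}$) if it defends its members, complete ($\mathit{com}$) if it consists exactly of the arguments it defends, and stable ($\mathit{stb}$) if its range is $A$. Naive ($\mathit{naive}$) and preferred ($\mathit{prf}$) sets are the $\subseteq$-maximal conflict-free and admissible sets. Stage ($\mathit{stg}$) and semi-stable ($\mathit{sem}$) sets are the conflict-free and admissible sets whose range is $\subseteq$-maximal among such sets. We have
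$$\mathit{stb}\subseteq \mathit{sem}\subseteq \mathit{prf}\subseteq \mathit{com}\subseteq \mathit{adm},\qquad \mathit{stb}\subseteq \mathit{stg}\subseteq \mathit{naive}.$$

A CAF $F=(A,R,\mathit{cl})$ assigns a claim $\mathit{cl}(a)$ to each argument. A set $E$ *realizes* the claim-set $\mathit{cl}(E)$, and $\sigma_c(F)=\{\mathit{cl}(E)\mid E\in\sigma(A,R)\}$. The CAF is well-formed (a wfCAF) if arguments with the same claim attack the same arguments. Subframeworks are always induced.

A semantics $\sigma$ is *I-maximal* on a class if no member $F$ has $C,C'\in\sigma_c(F)$ with $C\subsetneq C'$. On wfCAFs this holds for $\mathit{stb},\mathit{prf},\mathit{sem},\mathit{stg}$ and fails for $\mathit{naive}$ (Dvořák et al., 2023b).

The problem $\mathit{Ver}_\sigma$ asks whether $C\in\sigma_c(F)$. When we consider it on a class, $F$ is promised to belong to that class. In general it is in $\Sigma_2^P$ for $\mathit{prf},\mathit{sem},\mathit{stg}$ and in NP for the other five semantics (Dvořák and Woltran, 2020; Dvořák et al., 2023a). Verifying a set of *arguments* is coNP-complete for $\mathit{prf},\mathit{sem},\mathit{stg}$ (Dvořák and Dunne, 2017), so these three problems are coNP-hard already when all claims are distinct. Hardness refers to logarithmic-space reductions. We show membership in $\mathrm{AC}^0$ by giving first-order tests.

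A PCAF is a wfCAF with an asymmetric preference relation $\succ$ on its arguments. The four standard reductions affect the attacks $a\to b$ with $b\succ a$. If also $b\to a$, all four delete $a\to b$. Otherwise Reduction 1 deletes it, Reduction 2 reverses it, Reduction 3 keeps it, and Reduction 4 makes it mutual. The class of results of Reduction $i$ is $\mathcal R_i\text{-}\mathbf{CAF}$.

By Bernreiter et al. (2022, Proposition 3), each of these classes is described by forbidden subframeworks on at most two claims. In particular, $F\in\mathcal R_3\text{-}\mathbf{CAF}$ iff $\mathit{cl}(a)=\mathit{cl}(a')$, $a\to b$ and $a'\not\to b$ together imply $b\to a'$.

## 3 General Reductions and CAF Classes

We first fix the frameworks under consideration.

**Definition 1.** A CAF is *coherent* if $a\to b$ and $\mathit{cl}(a)=\mathit{cl}(b)$ imply that $a=b$ and that no other argument has this claim.

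Giving each self-attacking argument a fresh claim changes no $\sigma_c(F)$. It also makes every wfCAF coherent, since an attack $a\to b$ within a claim forces $b\to b$. The reductions defined next preserve coherence, so it is no restriction for them. **From now on all CAFs and PCAFs are coherent**, unless stated otherwise.

**Definition 2.** A *reduction* $\rho$ maps each triple $(A,R,\succ)$ to a new attack relation on $A$. It must commute with renaming, neither add nor remove self-attacks, and keep compatible arguments compatible.

- $\rho$ is *independent* if, whenever $A$ is split into two parts with no preference between them, $\rho$ treats each part as it would on its own and leaves the attacks between the parts unchanged.
- A *clone* of a non-self-attacking argument $x$ is a new argument with the same attacks and preferences to and from all other arguments as $x$, and none to or from $x$. We call $\rho$ *clone-invariant* if cloning $x$ in the input just clones $x$ in the result.
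- $\rho$ is *regular* if it is independent and clone-invariant.

The classes *generated* by $\rho$ are $\rho\text{-}\mathbf{CAF}$, obtained by applying $\rho$ to all PCAFs and keeping the claims, and $\rho\text{-}\mathbf{CAF}_{tr}$, obtained from the PCAFs with transitive preferences.

Reductions 1–4 are regular. So is the reduction that deletes $a\to b$ only if a chain of ten preferences leads from $b$ down to $a$. All constructions below preserve transitivity, so we treat the two generated classes together.

**Definition 3.** Let $F_1,F_2$ have disjoint arguments and disjoint claims. A *join* of $F_1$ and $F_2$ arises from their union by adding attacks between the two parts, such that arguments with the same claim have the same targets in the other part.

Let $\mathcal C$ be a class that contains all wfCAFs and is closed under renaming.

- $\mathcal C$ is *modular* if it is closed under joins.
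- $\mathcal C$ is *local* if a CAF belongs to $\mathcal C$ exactly when all its subframeworks with at most two claims do.
- $\mathcal C$ is *homogeneous* if it is local or generated by a regular reduction.

The four classes $\mathcal R_i\text{-}\mathbf{CAF}$ are local. There are uncountably many local classes: forbid any set of symmetric even cycles of length at least six whose arguments alternate between two claims.

**Proposition 1.** *Local classes and classes generated by independent reductions are modular.*

*Proof.* In a join, a subframework on two claims from different parts is well-formed by coherence. This settles local classes.

An independent reduction changes nothing when $\succ$ is empty, so it generates all wfCAFs. Given a join of $\rho(G_1)$ and $\rho(G_2)$, add its attacks between the parts to the disjoint union of the PCAFs $G_1$ and $G_2$. This is a PCAF, and $\rho$ maps it to the given join. ∎

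We say that $F$ *embeds* in $\mathcal C$ if it is a subframework of some member of $\mathcal C$, called a *host*. For negative results it suffices to find frameworks that embed.

**Lemma 1.** *Let $\mathcal C$ be modular.*

1. *Joins of frameworks that embed in $\mathcal C$ embed in $\mathcal C$.*
2. *If $F$ embeds in $\mathcal C$, there are $F'\in\mathcal C$ and a fresh claim $\kappa$ such that $C\in\sigma_c(F)$ iff $C\cup\{\kappa\}\in\sigma_c(F')$, for all eight semantics and all sets $C$ of claims of $F$.*

*Proof.* For (1), make the hosts disjoint. Extend each attack between the two parts to all arguments of the host that share the attacker's claim.

For (2), let $X$ be the set of arguments of the host outside $F$. Join the host with two arguments $k,k^\circ$ with fresh claims, where $\mathit{cl}(k)=\kappa$. Let $k$ attack $X\cup\{k^\circ\}$, and let $k^\circ$ attack itself.

The conflict-free sets containing $k$ are the sets $E\cup\{k\}$ with $E$ conflict-free in $F$. Such a set defends exactly $k$ and the arguments that $E$ defends in $F$. Its range is the range of $E$ in $F$ together with $X\cup\{k,k^\circ\}$. Moreover, every conflict-free set with $k^\circ$ in its range contains $k$. Hence $E\cup\{k\}\in\sigma(F')$ iff $E\in\sigma(F)$. ∎

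In our hardness proofs the hosts, and hence $F'$, are computable in logarithmic space.

## 4 Resulting Levels

**Definition 4.** Let $a,a'$ have the same claim.

1. $(a,a',b)$ is a *gap* if $a\to b$ and $a'\not\to b$.
2. A gap is *silent* if also $b\not\to a'$.
3. A silent gap is *live* if $b$ is not self-attacking.
4. $(a,a',b,b')$ is a *crossing* if $b,b'$ share a second claim, $a\to b$, $a$ is compatible with $b'$, and $a'$ is compatible with $b$.
5. $(a,a',b_1,b_2,b_3)$ is a *fan* if $b_1,b_2,b_3$ are distinct and share a second claim, $a$ is in conflict with $b_1$ but compatible with $b_2$ and $b_3$, and $a'$ is compatible with $b_1$.

For $0\le i\le4$, let $\mathbf K_i$ be the class of CAFs without pattern $i+1$, and let $\mathbf K_5$ contain all CAFs. The *level* of a class $\mathcal C$ is the least $i$ with $\mathcal C\subseteq\mathbf K_i$.

Each pattern contains the preceding one. A fan contains the crossing $(a,a',b_1,b_2)$ or $(b_1,b_2,a,a')$. In a crossing $b\neq b'$, so by coherence $(a,a',b)$ is a live gap. Thus the $\mathbf K_i$ form a chain of local classes. Here $\mathbf K_0$ is the class of wfCAFs and $\mathbf K_1=\mathcal R_3\text{-}\mathbf{CAF}$.

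**Example 2.** The chain is strict. The CAF with arguments $a,a',b$ and the single attack $a\to b$ has level 3. Adding $b\to a'$ gives level 1, and adding $b\to b$ instead gives level 2. Adding instead one or two isolated arguments with the claim of $b$ gives level 4 or 5.

We can now state the main result, which is proved in Sections 5 and 6.

**Theorem 1.** *Every homogeneous class has the properties listed for its level in Table 1. The first three rows hold for every modular class.*

| Level | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\mathit{stg}$ I-maximal | yes | no | no | no | no | no |
| $\mathit{stb},\mathit{prf},\mathit{sem}$ I-maximal | yes | yes | yes | no | no | no |
| $\mathit{Ver}_{\mathit{com}}$ | in AC⁰ | in AC⁰ | NP-c | NP-c | NP-c | NP-c |
| $\mathit{Ver}_{\mathit{adm}}$ | in AC⁰ | in AC⁰ | P-c | P-c | NP-c | NP-c |
| $\mathit{Ver}_{\mathit{naive}},\mathit{Ver}_{\mathit{stb}}$ | in AC⁰ | in AC⁰ | in AC⁰ | in AC⁰ | NP-c | NP-c |
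| $\mathit{Ver}_{\mathit{prf}},\mathit{Ver}_{\mathit{sem}},\mathit{Ver}_{\mathit{stg}}$ | coNP-c | coNP-c | coNP-c | coNP-c | $\Sigma_2^P$-c | $\Sigma_2^P$-c |
| $\mathit{Ver}_{\mathit{cf}}$ | in AC⁰ | in AC⁰ | in AC⁰ | in AC⁰ | in P | NP-c |

*Table 1: The six profiles.*

For generated classes our hardness proofs also construct the PCAF. So if $\rho$ is regular and computable in polynomial time, the table remains valid for PCAF inputs, with "in P" in place of "in AC⁰".

The level of a reduction is easy to read off. Say that $\rho$ *erases* if, on some input, it makes two conflicting non-self-attacking arguments compatible. Say that it *adds* if, on some input, it creates an attack between two such arguments. For $\rho\text{-}\mathbf{CAF}_{tr}$ only transitive inputs count.

**Proposition 2.** *A class generated by an independent reduction $\rho$ has level 5 if $\rho$ erases, level 3 if $\rho$ adds but does not erase, and level at most 2 otherwise.*

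*Proof.* Suppose that $\rho$ does not erase. The arguments of a crossing are not self-attacking, so they would have the same conflicts in the original wfCAF. There, a conflict between $a$ and $b$ forces one between $a'$ and $b$ or one between $a$ and $b'$. Hence there is no crossing.

Suppose that $\rho$ does not add either, and let $(a,a',b)$ be a gap in a result, with $b$ not self-attacking. Then $a\to b$, and hence $a'\to b$, held originally. This conflict survives, so the gap is not live.

For the lower bounds, take an input witnessing that $\rho$ adds or erases, and give its arguments distinct claims. A *twin* $x^\circ$ of $x$ is a new unattacked argument without preferences that has the claim and the original targets of $x$. Adding twins of non-self-attacking arguments yields a PCAF. By independence, $\rho$ keeps their attacks and treats the old arguments as before.

If $\rho$ adds $u\to v$, then $(u,u^\circ,v)$ is a live gap. If it erases the conflict given by $u\to v$, take one twin of $u$ and two twins of $v$. Then $(u^\circ,u,v,v^\circ,v^{\circ\circ})$ is a fan. ∎

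Reductions 1, 2, 3 and 4 therefore have levels 5, 3, 1 and 3.

Several proofs use the following building blocks. Fix a silent gap $(a,a',b)$ and let $Q$ be the subframework on its three arguments. Besides $a\to b$, the only possible attacks in $Q$ are $b\to a$ and $b\to b$.

- A *switch* is the join of two copies $(a^1,a'^1,b^1)$ and $(a^2,a'^2,b^2)$ of $Q$ with the attacks $b^1\to a^2$ and $b^2\to a^1$.
- A *bundle* consists of any number of pairs $(a_r,a'_r)$, each pair with a claim of its own, and a *center* $b$. Each $(a_r,a'_r,b)$ is a copy of $Q$, and there are no other attacks.

**Lemma 2.** *Let $Q$ embed in $\mathcal C$. If $\mathcal C$ is modular, the switch embeds in $\mathcal C$. If $\mathcal C$ is homogeneous, so does every bundle.*

*Proof.* The first statement is Lemma 1(1). For local classes, every two-claim subframework of a bundle is contained in a copy of $Q$ or has no attacks.

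For a regular reduction, take a PCAF whose result contains $Q$. Clone $a$ and $a'$ repeatedly, and give each pair of clones a fresh common claim. This is again a PCAF, and by clone-invariance its result contains the bundle. ∎

## 5 I-Maximality

The positive result for stage semantics at level 0 is known. The next proposition extends the one of Bernreiter et al. for Reduction 3.

**Proposition 3.** *$\mathit{stb}$, $\mathit{prf}$ and $\mathit{sem}$ are I-maximal on $\mathbf K_2$.*

*Proof.* Let $S,T$ be preferred with $\mathit{cl}(S)\subseteq \mathit{cl}(T)$. If $s\in S$ attacked $t\in T$, then any $s'\in T$ with the claim of $s$ would give a live gap $(s,s',t)$. So $S$ does not attack $T$. As $S$ defends itself, $T$ does not attack $S$ either. Thus $S\cup T$ is admissible, and $S=T$. ∎

**Proposition 4.** *Let $\mathcal C$ be modular. If its level is at least 1, then $\mathit{stg}$ is not I-maximal on $\mathcal C$. If its level is at least 3, then none of $\mathit{stb},\mathit{prf},\mathit{sem}$ is.*

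*Proof.* By Lemma 1, counterexamples that embed in $\mathcal C$ suffice.

Join the subframework on a gap $(a,a',b)$ with arguments $c,g,h$ that have distinct fresh claims. Add the attacks $c\to a$, $b\to g$, $g\to h$ and $h\to h$. The range of $S=\{a,a',g\}$ misses only $c$, and the range of $T=\{a',c,g\}$ misses only $b$. A conflict-free set of full range would contain $g$, and hence be a subset of $S$ or $T$. So there is no such set. Both $S$ and $T$ are therefore stage sets, and $\mathit{cl}(S)\subsetneq \mathit{cl}(T)$.

The switch of a live gap has exactly the stable sets $\{a^1,a^2,a'^1,a'^2\}$ and $\{b^1,b^2,a'^1,a'^2\}$. The claim-set of the first is properly contained in that of the second. ∎

Together with Proposition 2, this shows what an I-maximal reduction must look like.

**Corollary 1.** *Let $\rho$ be independent and $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{sem}\}$. Then $\sigma$ is I-maximal on $\rho\text{-}\mathbf{CAF}$ iff the only effect of $\rho$ between non-self-attacking arguments is to drop one direction of some mutual attacks. If such a $\rho$ drops $a\to b$ from a mutual attack exactly when $b\succ a$, it agrees with Reduction 3 on these arguments.*

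In homogeneous classes, the loss of I-maximality is as severe as it can be. Every family of sets appears, up to doubling its elements and adding fixed claims.

**Proposition 5.** *Let $\mathcal C$ be homogeneous of level at least 3, let $V$ be finite, and let $\mathbb S\subseteq2^V$. There are $F\in\mathcal C$, distinct claims $\beta_v^1,\beta_v^2$ for $v\in V$, and a set $K$ of further claims such that*
$$\mathit{stb}_c(F)=\bigl\{K\cup\{\beta^1_v,\beta^2_v\mid v\in S\}\ \big|\ S\in\mathbb S\bigr\}.$$

*Proof.* Fix a live gap. Take a switch for each $v\in V$, with $\beta_v^j=\mathit{cl}(b_v^j)$. For each $T\in 2^V\setminus\mathbb S$, take a bundle with center $c_T$ and pairs $(a_{T,v},a'_{T,v})$ for $v\in T$. Let $b_v^1$ attack $a_{T,v}$ if $v\in T$, and $c_T$ if $v\notin T$. Add $g,h$ with fresh claims and the attacks $c_T\to g$, $g\to h$ and $h\to h$.

A stable set contains $g$ and therefore no center. It contains one of the two stable sets of each switch. Let $S$ be the set of those $v$ for which it contains $b_v^1,b_v^2$. Then it contains every $a'_{T,v}$, and it contains $a_{T,v}$ iff $v\notin S$.

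The set described in this way attacks $c_T$ iff $S\ne T$, so it is stable iff $S\in\mathbb S$. Now apply Lemmas 1 and 2, noting that the unattacked argument $k$ of Lemma 1 lies in every stable set. ∎

A method that inspects claims is not a reduction in the sense of Definition 2, and it can escape Corollary 1.

**Example 3.** Delete an attack $a\to b$ with $b\succ a$ if $b\to a$, or if $b$ is preferred to *every* argument with the claim of $a$. When all claims are distinct, this is Reduction 1. Nevertheless every result lies in $\mathbf K_1$. In a gap $(a,a',b)$ the attack $a\to b$ has survived, so $a'\to b$ was deleted because of an attack $b\to a'$. That attack survives by asymmetry.

## 6 Computational Complexity

We proceed from low to high levels. The first upper bound is stated for a larger class than $\mathbf K_1$, for use in Section 7.

**Definition 5.** A CAF, coherent or not, is *answered* if for every gap $(a,a',b)$ there is an argument $d$ with $d\to a'$ such that every attacker of $d$ attacks $a'$ or $b$.

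Every CAF in $\mathbf K_1$ is answered, with $d=b$.

**Proposition 6.** *On answered CAFs, a complete set is determined by its claims, and $\mathit{stb},\mathit{prf},\mathit{sem}$ are I-maximal. $\mathit{Ver}_\sigma$ is in $\mathrm{AC}^0$ for $\sigma\in\{\mathit{adm},\mathit{com},\mathit{stb}\}$ and in coNP for $\sigma\in\{\mathit{prf},\mathit{sem}\}$.*

*Proof.* Let $A_C$ be the set of all arguments with a claim in $C$, and let $N(C)$ be the set of arguments defended by $A_C$. We show that every admissible realization $E$ of $C$ satisfies $E^+=A_C^+$.

Let $a\in A_C$ attack $b$, and choose $a'\in E$ with the claim of $a$. If $a'\not\to b$, take $d$ as in Definition 5. Some $e\in E$ attacks $d$. Since $e$ cannot attack $a'$, it attacks $b$.

Thus $N(C)$ is the set defended by $E$. By Dung's fundamental lemma, it is admissible and contains $E$. Consequently $N(C)$ is the only candidate for a complete, stable, preferred or semi-stable realization of $C$. Moreover, if $C$ has an admissible realization, then $N(C)\cap A_C$ is one.

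Both candidates are first-order definable, which gives the complexity bounds. I-maximality follows because $N$ is monotone. ∎

The hardness proof for complete semantics borrows a device of Bernreiter et al.: an argument that would be defended if both values of a variable were chosen.

**Proposition 7.** *$\mathit{Ver}_{\mathit{com}}$ is NP-hard on every modular class of level at least 2.*

*Proof.* Fix a silent gap and let $\varphi$ be a CNF with nonempty clauses. Build the following join.

- For each literal $\ell$, take a switch, with arguments indexed by $\ell$.
- For each variable $x$, add an argument $n_x$ with a claim of its own, attacked by $b_x^1$ and $b^1_{\neg x}$.
- For each clause $c$ and each $\ell\in c$, add an argument $c_\ell$ with claim $c$, attacked by $b_\ell^1$.

Let $C$ consist of the clause claims and the claims of all $a_\ell^j$.

Given a model of $\varphi$, let $E$ contain all $a'^j_\ell$ and, for each true literal $\ell$, the arguments $a_\ell^1,a_\ell^2$ and all $c_\ell$. This set is admissible and realizes $C$. It attacks nothing in the switch of a false literal $\ell$, so it defends none of $a^j_\ell,b^j_\ell,c_\ell$ for such $\ell$, and no $n_x$. The remaining arguments outside $E$ are attacked by $E$. Hence $E$ is complete.

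Conversely, let $E$ be a complete realization of $C$, and put $L=\{\ell\mid a^1_\ell\in E\}$. Then $E$ attacks $b_\ell^1$ iff $\ell\in L$. Since $n_x\notin E$, the set $L$ does not contain both $x$ and $\neg x$. Since some $c_\ell$ is defended for each clause $c$, the set $L$ meets every clause. ∎

For levels 2 and 3 we extend the method of unique maximal realizations used by Dvořák and Woltran (2020) and Bernreiter et al. (2022). It requires no access to an underlying wfCAF.

**Proposition 8.** *On $\mathbf K_3$, $\mathit{Ver}_\sigma$ is in $\mathrm{AC}^0$ for $\sigma\in\{\mathit{cf},\mathit{naive},\mathit{stb}\}$, in P for $\sigma=\mathit{adm}$, and in coNP for $\sigma\in\{\mathit{prf},\mathit{sem},\mathit{stg}\}$.*

*Proof.* Let $M(C)$ contain each non-self-attacking $a\in A_C$ that is compatible with some argument for every other claim in $C$. Every conflict-free realization of $C$ is a subset of $M(C)$.

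The set $M(C)$ is itself conflict-free. Indeed, an attack $a\to b$ inside it would connect different claims by coherence, and the definition would supply $a',b'$ forming a crossing.

So $C\in\mathit{cf}_c(F)$ iff $M(C)$ realizes $C$. Also, $M(C)$ is the only candidate for a naive, stage or stable realization. It is first-order definable.

Repeatedly removing undefended arguments from $M(C)$ yields its largest admissible subset $M^*(C)$ in polynomial time. This set contains every admissible realization. So $C\in\mathit{adm}_c(F)$ iff $M^*(C)$ realizes $C$, and $M^*(C)$ is the only preferred or semi-stable candidate. ∎

**Proposition 9.** *$\mathit{Ver}_{\mathit{adm}}$ is P-hard on every homogeneous class of level at least 2.*

*Proof.* Deciding whether an atom $z$ is derivable from an acyclic propositional Horn program is P-hard, as it includes the monotone circuit value problem (Goldschlager, 1977).

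For each atom $x$, take a bundle with center $b_x$ and one pair $(a_r,a'_r)$ for each rule $r$ with head $x$. Let $b_y\to a_r$ whenever $y$ is in the body of $r$. Add $g$ with a fresh claim and the attack $b_z\to g$. Let $C$ consist of the claims of $g$ and of all pairs.

If $z$ is derivable, take $g$, all $a'_r$, and those $a_r$ whose body is derivable. This is an admissible realization of $C$.

Conversely, if an admissible realization attacks $b_x$, it contains $a_r$ for a rule $r$ with head $x$. It then attacks $b_y$ for all $y$ in the body of $r$. By induction, $x$ is derivable. This applies to $z$, because $g$ is defended. ∎

A crossing allows a framework to make choices that do not show in its claim-set. This gives the full complexity of general CAFs.

**Proposition 10.** *On every local class of level at least 4, $\mathit{Ver}_\sigma$ is NP-hard for $\sigma\in\{\mathit{adm},\mathit{naive},\mathit{stb}\}$ and $\Sigma_2^P$-hard for $\sigma\in\{\mathit{prf},\mathit{sem},\mathit{stg}\}$.*

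Verifying a conflict-free claim-set is a binary constraint satisfaction problem, with claims as variables and arguments as values. The next boundary is the one for 0/1/all constraints found by Cooper et al. (1994). We include a proof for our setting.

**Proposition 11.** *$\mathit{Ver}_{\mathit{cf}}$ is in P on $\mathbf K_4$, and NP-hard on every local class of level 5.*

A class generated by a regular reduction is not assumed to be local, so it needs a separate argument.

**Proposition 12.** *All lower bounds of Propositions 10 and 11 hold on every class generated by a regular reduction that erases.*

These three propositions are proved in Appendix A. By Proposition 2, a class generated by a regular reduction has level at least 4 only if the reduction erases. Theorem 1 thus follows from Propositions 3, 4 and 6–12 and the bounds recalled in Section 2. Since every $\mathbf K_i$ is local, we also obtain unique maximal classes.

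**Corollary 2.** *Among modular classes, $\mathbf K_0$ is the largest on which $\mathit{stg}$ is I-maximal, and $\mathbf K_2$ is the largest on which $\mathit{stb}$, $\mathit{prf}$ or $\mathit{sem}$ is. If P ≠ NP, then moreover:*

- *$\mathcal R_3\text{-}\mathbf{CAF}$ is the largest modular class with $\mathit{Ver}_{\mathit{com}}$ in P;*
- *$\mathbf K_3$ is the largest homogeneous class with $\mathit{Ver}_{\mathit{adm}}$, $\mathit{Ver}_{\mathit{naive}}$ or $\mathit{Ver}_{\mathit{stb}}$ in P;*
- *$\mathbf K_4$ is the largest homogeneous class with $\mathit{Ver}_{\mathit{cf}}$ in P.*

**Remark.** Unless P = NP, clone-invariance cannot be dropped from the full classification. Let $\rho$ apply Reduction 1 to a pair $b\succ a$ only if neither argument takes part in another preference. This reduction is independent and has level 5. In its results, the pairs $(a',b)$ that come from gaps $(a,a',b)$ are pairwise disjoint.

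Let $\mathit{In}(x)$ be the set of claims in $C$ of attackers of $x$. A set with one argument per claim of $C$ is conflict-free iff it splits into arguments $x$ with $\mathit{In}(x)=\emptyset$ and gap pairs with $\mathit{In}(a')=\emptyset$ and $\mathit{In}(b)=\{\mathit{cl}(a')\}$. Finding such a set is a matching problem on $C$, so $\mathit{Ver}_{\mathit{cf}}$ is in P (Edmonds, 1965).

## 7 CAFs from ASPIC+

ASPIC+ deletes attacks from weaker arguments, which suggests the behavior of level 5. Under the assumptions that secure its rationality postulates, it behaves much better. Lehtonen et al. (2022, 2024) describe extensions by their defeasible elements for particular orderings. Here we describe them by their conclusions, for all reasonable orderings.

We use the terminology of Modgil and Prakken (2013). A structured argumentation framework (SAF) is *well defined* if it is axiom consistent, well formed in their sense, and closed under transposition or contraposition. Its CAF has defeat as the attack relation and conclusions as claims. This CAF need not be coherent.

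We need the following consequence of their Proposition 8 and its proof. In a well-defined SAF with a reasonable ordering, let $x$ be a fallible argument that is strictly weaker than an argument $y$ with a contradictory conclusion. Then $x$ is defeated by an argument whose maximal fallible subarguments are all subarguments of $x$ or $y$.

**Theorem 2.** *The CAF of a finite well-defined SAF with a reasonable ordering is answered. Hence its complete extensions are determined by their conclusions, and $\mathit{stb},\mathit{prf},\mathit{sem}$ are I-maximal. With the CAF as input, $\mathit{Ver}_\sigma$ is in $\mathrm{AC}^0$ for $\mathit{adm},\mathit{com},\mathit{stb}$ and in coNP for $\mathit{prf},\mathit{sem}$.*

*Proof.* Let $(a,a',b)$ be a gap, where $a$ defeats $b$ on the subargument $y$. As $a'$ has the same conclusion as $a$, it also attacks $b$ on $y$. This attack fails, so it is preference-dependent: the conclusions of $a'$ and $y$ are contradictory, and $a'$ is strictly weaker than $y$. Since the ordering is reasonable, $a'$ is fallible.

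Let $d$ be the defeater of $a'$ given by the quoted result. Any defeat of $d$ takes place on a subargument that is an ordinary premise or has a defeasible top rule. That subargument belongs to $a'$ or to $b$. The success of an attack depends only on the attacker and the attacked subargument, so every defeater of $d$ defeats $a'$ or $b$. Now apply Proposition 6. ∎

This does not conflict with Theorem 1, which presupposes closure under joins. A join can attack $d$ alone, whereas ASPIC+ allows no attack on a strict inference step.

## 8 Conclusion

We have classified all local classes of coherent CAFs, and all regular preference reductions, by I-maximality and the complexity of verification. The behavior found by Bernreiter et al. for four reductions has a general cause. For regular reductions, erasing a conflict between non-self-attacking arguments on a single input leads to the full complexity of general CAFs. Adding a single attack between such arguments already costs I-maximality and makes complete verification NP-hard.

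A method that overrules one-way attacks between such arguments and keeps I-maximality must therefore leave the setting of independent reductions. Example 3 does so by using claims, and well-defined ASPIC+ does so through the internal structure of arguments.

Two questions remain open. One is to classify independent reductions without clone-invariance, where matching problems enter. The other is to find the corresponding boundaries for semantics that maximize claims rather than arguments (Dvořák et al., 2023b).

## A Proofs

### A.1 Proof of Proposition 10

Fix a crossing $(a,a',b,b')$. Let $P$ be the subframework on these four arguments, and let $Q$ be the one on $a,a',b$. None of them is self-attacking. The only possible conflicts are between $a$ and $b$ and between $a'$ and $b'$.

**Rings.** The *ring* of a variable $y$ has four claims indexed by $i\in\mathbb Z_4$, each with two arguments $p^i,q^i$. Every $(p^i,q^i,p^{i+1},q^{i+1})$ is a copy of $P$. Thus:

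- the $p^i$ form a cycle with $p^i\to p^{i+1}$, whose attacks may all be mutual;
- the $q^i$ have no attacks, or form a directed or mutual cycle with $q^i$ adjacent to $q^{i+1}$;
- no $p^i$ is in conflict with any $q^j$.

Put $E_y=\{p^0,p^2,q^1,q^3\}$ and $E_{\neg y}=\{p^1,p^3,q^0,q^2\}$. If the $q^i$ have no attacks, add all of them to both sets. Each of the two sets is stable in the ring and realizes its four claims.

Write $(p_y,q_y)=(p^0,q^0)$ and $(p_{\neg y},q_{\neg y})=(p^1,q^1)$. To *link* a literal $\ell$ to an argument $c$ means to place a copy of $Q$ on $(p_\ell,q_\ell,c)$. This gives $p_\ell\to c$, and possibly $c\to p_\ell$.

In this subsection, every argument outside the rings has a claim of its own, denoted by the same symbol, and interacts with rings only through links. The restriction to any two claims is therefore well-formed or a copy of $P$ or $Q$. So all constructed frameworks lie in the given local class.

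Let $K$ be the set of ring claims. For an assignment $I$, let $E_I$ be the union of the sets $E_\ell$ over the true literals $\ell$. Both $E_I$ and its subset of $p$-arguments are admissible. For every conflict-free set $E$, fix an assignment $I(E)$ such that all $p$-arguments of $E$ lie in $E_{I(E)}$.

**Naive, admissible and stable semantics.** Given a CNF $\varphi$, take a ring for each variable and an argument $c$ for each clause. Link the literals of $c$ to $c$.

If $I$ is a model, then $E_I$ is stable, hence naive, and realizes $K$. Conversely, a naive realization $E$ of $K$ is in conflict with every $c$, so $I(E)$ is a model.

Now add an argument $g$ attacked by all clauses. A model $I$ gives the stable realization $E_I\cup\{g\}$ of $K\cup\{g\}$. An admissible realization $E$ of this set attacks every $c$, so $I(E)$ is a model.

**The second level.** We adapt the standard translations (Dvořák and Dunne, 2017; Bernreiter et al., 2022). Let $\varphi(Y,Z)$ be a CNF with $Z\neq\emptyset$. Call an assignment to $Y$ *blocking* if it does not extend to a model. Deciding whether a blocking assignment exists is $\Sigma_2^P$-complete.

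We may assume that each clause has at most one $Y$-literal. To achieve this, replace each $y\in Y$ by a new variable $z_y\in Z$ and add the clauses $y\vee\neg z_y$ and $\neg y\vee z_y$.

Both constructions below start with:

- a ring for each $y\in Y$;
- mutually attacking arguments $z,\neg z$ for each $z\in Z$;
- an argument $c$ for each clause, attacked by its $Z$-literals, with its $Y$-literal (if any) linked to it;
- a *marker* $d_\ell$ for each $Y$-literal $\ell$, with $\ell$ linked to $d_\ell$.

**Preferred and semi-stable semantics.** Add an argument $f$ and self-attacking arguments $e,h$. Every clause attacks $f$, $f$ attacks $h$, and $h$ attacks all $Z$-literals. The argument $e$ attacks all clauses and markers.

An admissible set contains no clause or marker. If it contains a $Z$-literal, it contains $f$. If it contains $f$, it attacks every clause by a $p$-argument or a $Z$-literal.

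Let $I$ be blocking, and let $D$ be admissible with a range containing that of $E_I$. The markers force $p_\ell\in D$ for every true $\ell$, and hence $p_\ell\notin D$ for every false $\ell$. If $f$ were in $D$, then $I$ would extend to a model. So $D$ lies within the rings and has the same targets outside them as $E_I$. As the range of $E_I$ covers the rings, the two ranges are equal. Thus $E_I$ is a semi-stable, and hence preferred, realization of $K$.

Conversely, let $E$ be a preferred realization of $K$; this covers the semi-stable case too. Suppose that $I(E)$ extends to a model. Add to $E$ the $p$-arguments of $E_{I(E)}$, the true $Z$-literals, and $f$. The result is admissible and strictly larger, a contradiction. So $I(E)$ is blocking.

**Stage semantics.** Add instead arguments $n,g$ and a self-attacking argument $h$. All $Z$-literals attack $n$, and $n$ attacks all clauses. All clauses and markers attack $g$, and $g$ attacks $h$. We verify $K\cup\{n,g\}$.

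Let $I$ be blocking. The range of $E_I\cup\{n,g\}$ misses exactly the $Z$-literals and the markers of false literals. Suppose that a conflict-free set $D$ has a strictly larger range. Because of $h$, it contains $g$, and hence no clause or marker. So it contains $p_\ell$ exactly for the true $\ell$, and its range misses the markers of false literals.

The range of $D$ must then include a $Z$-literal. So $D$ contains a $Z$-literal, and $n\notin D$. All clauses are therefore attacked by $p$-arguments or $Z$-literals of $D$. This extends $I$ to a model, a contradiction. Hence $E_I\cup\{n,g\}$ is a stage set.

Conversely, let $E$ be a stage realization of $K\cup\{n,g\}$. Its range misses the $Z$-literals and the markers of the literals false in $I(E)$. Suppose that $I(E)$ extends to a model. Then $E_{I(E)}$, $g$ and the true $Z$-literals form a conflict-free set whose range misses only those markers. This contradicts the maximality of the range of $E$, so $I(E)$ is blocking. ∎

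### A.2 Proof of Proposition 11

**Membership.** Discard the self-attacking arguments and those with a claim outside $C$. A *partner* of $x$ is a remaining argument that has another claim and is compatible with $x$. Repeatedly discard arguments that have no partner for some other claim of $C$. This destroys no conflict-free realization. Reject if a claim of $C$ has no argument left.

For each remaining $x$ and each other claim $\beta\in C$, either $x$ has exactly one partner for $\beta$, or all remaining arguments for $\beta$ are partners. Otherwise $x$ would have two partners $b_2,b_3$ and be in conflict with some $b_1$. A partner of $b_1$ with the claim of $x$ would then complete a fan.

Accept if $C$ is empty, and otherwise choose $\alpha\in C$. For each remaining $x$ with claim $\alpha$, let $T_x$ be the closure of $\{x\}$ under adding partners that are unique for their claim. Every conflict-free realization containing $x$ contains $T_x$. So reject if no $T_x$ is conflict-free.

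If $T_x$ is conflict-free, its members are compatible with all remaining arguments whose claim is outside $\mathit{cl}(T_x)$. Thus $C$ has a conflict-free realization iff $C\setminus \mathit{cl}(T_x)$ has one among the remaining arguments. Continue with this smaller set.

**Hardness.** Fix a fan $(a,a',b_1,b_2,b_3)$. Let $J\subseteq\{2,3\}$ be the set of indices $j$ for which $a'$ is in conflict with $b_j$.

The input is a set of triples $t=(\ell_0,\ell_1,\ell_2)$ of literals, each triple over three distinct variables. Indices are read modulo 3, and $\bar\ell$ is the complement of $\ell$. For each variable $x$, create a claim with the arguments $x,\neg x$. For each triple $t$, create a claim with the arguments $t_0,t_1,t_2$. For each $i$, place a copy of the fan on
$$(\bar\ell_i,\ \ell_i,\ t_i,\ t_{i+1},\ t_{i+2}).$$
The resulting CAF lies in the given local class. We verify the set of all claims.

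It suffices to consider realizations with one argument per claim, whose literals form an assignment. The argument $t_i$ is compatible with this assignment iff $\ell_i$ is true and $\ell_{i-j+1}$ is false for all $j\in J$. So some $t_i$ can be chosen iff:

- at least one literal of $t$ is true, when $J=\emptyset$;
- the literals of $t$ do not all have the same value, when $|J|=1$;
- exactly one literal of $t$ is true, when $|J|=2$.

All three satisfiability problems are NP-complete (Schaefer, 1978). ∎

### A.3 Proof of Proposition 12

Let $G$ be an input on which $\rho$ erases the conflict given by $u\to v$, where neither argument is self-attacking. We speak of the *mutual case* if also $v\to u$ in $G$, and of the *one-way case* otherwise.

A *star* in a CAF is a conflict-free set $\{q\}\cup T$ with $T\ne\emptyset$ and $\mathit{cl}(q)\notin \mathit{cl}(T)$. To *fill* it means to add $q\to t$ for all $t\in T$, and in the mutual case also $t\to q$.

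**Lemma 3.** *If filling a family of pairwise disjoint stars makes $F$ well-formed, then $F$ embeds in the class generated by $\rho$.*

*Proof.* Let $H$ be the filled wfCAF. For each star $\{q\}\cup T$, take a copy of $G$ in which $v$ is cloned $|T|-1$ times. Identify $u$ with $q$, and identify $v$ and its clones with the members of $T$. The attacks on the star agree with those of $H$. Give all other arguments of the copies distinct fresh claims.

Whenever a member $x$ of a star attacks a new argument $w$, let every argument with the claim of $x$ attack $w$. This adds no attack inside a copy, because members of a star that share a claim are clones of each other.

The result is a coherent PCAF whose preferences are those of the disjoint copies. By independence, $\rho$ acts on each copy separately and changes nothing else. By clone-invariance, it removes all attacks inside each star. So its result contains $F$. ∎

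We use the following crossing and fan.

- The crossing $P$ has the attack $a\to b$, and in the mutual case also $b'\to a'$. Its subframework $Q$ has only the attack $a\to b$.
- The fan has the attack $a\to b_1$, and in the mutual case also $b_2\to a'$ and $b_3\to a'$.

Call $(a',b)$, respectively $(a',b_1)$, the *missing pair* of a copy of one of these patterns. Filling the missing pair makes the copy well-formed. In each construction below, the restriction to any two claims is such a copy or is well-formed already. So Lemma 3 applies once we check that the missing pairs, grouped by their first component, form disjoint stars. Lemma 1 then transfers the hardness to the generated class.

**Conflict-free and naive semantics.** Use the construction of Section A.2. Its missing pairs are $(\ell_i,t_i)$. Each $t_i$ occurs in exactly one of them, and arguments of triples are pairwise compatible. So the pairs form disjoint stars. Since the set of all claims is verified, a conflict-free realization exists iff a naive one does.

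**Preferred, semi-stable and stage semantics.** Use the second-level constructions of Section A.1. Their missing pairs are $(q^i,p^{i+1})$, $(q_\ell,c)$ and $(q_\ell,d_\ell)$. Each clause has at most one $Y$-literal, so no second component occurs twice. For the same reason, an argument linked to the $i$-th claim of a ring is compatible with $p^{i+1}$. Clauses and markers are pairwise compatible. Hence the pairs form disjoint stars.

**Admissible and stable semantics.** Take triples as in Section A.2, but represent each variable by a ring. For each triple $t$ and each $i$, place a copy of the fan on
$$(p_{\bar\ell_i},\ q_{\bar\ell_i},\ t_i,\ t_{i+1},\ t_{i+2}).$$
The missing pairs are $(q^j,p^{j+1})$ and $(q_{\bar\ell_i},t_i)$. They form disjoint stars, since each triple interacts with at most one claim of any ring. We verify the set of all claims.

Call an assignment a *solution* if every triple has at least one true literal in the one-way case, and exactly one in the mutual case. In both cases it is NP-hard to decide whether a solution exists.

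For a solution $I$, let $E=E_I\cup\{t_i\mid \ell_i\text{ is true}\}$, where $t$ ranges over all triples. If $\ell_i$ is true, then the only attacker $p_{\bar\ell_i}$ of $t_i$ is not in $E$. If $\ell_i$ is false, this attacker is in $E$.

In the mutual case a chosen $t_i$ also attacks $q_{\bar\ell_m}$ for $m\ne i$. There $\ell_m$ is false, so $p_{\bar\ell_m}\in E_I$ and $q_{\bar\ell_m}\notin E_I$. Thus $E$ is a stable realization in both cases.

Conversely, let $E$ be an admissible realization. For each triple $t$, choose $t_i\in E$.

In the one-way case, $E$ defends $t_i$ against $p_{\bar\ell_i}$. The only attacker of $p_{\bar\ell_i}$ is its predecessor on the ring, which belongs to $E_{\ell_i}$ and not to $E_{\bar\ell_i}$. So $\ell_i$ is true in $I(E)$.

In the mutual case, both the $p^j$ and the $q^j$ form cycles. To realize all four claims of the ring of $y$, the set $E$ must meet it in exactly $E_y$ or $E_{\neg y}$. Now $t_i\in E$ excludes $p_{\bar\ell_i}$, and it excludes $q_{\bar\ell_m}$ for $m\ne i$. So $\ell_i$ is the only literal of $t$ that is true in $I(E)$.

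In both cases $I(E)$ is a solution. ∎
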